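\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Worst-Case Rate of Convergence of the Value of Information in Dynamic Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decision maker has to predict the state of a stationary $k$-state Markov chain at stage $n$. At each earlier stage she names one state and learns whether the chain is there. Shaiderman and Solan proved that, for utilities in $[0,1]$, her value is within $(1-1/k)^{n-1}$ of its limit, and asked whether this bound is sharp. We show that for every $k\geq 2$ the base can be lowered to $1-1/k-c/k^2$, where $c>0$ is an absolute constant. The order $k^{-2}$ of this improvement is the best possible: for every $k\geq 6$ there are an ergodic chain and a utility for which the gap is at least $\frac18\left(1-\frac{1}{k-4}\right)^{n-1}$ at all horizons. As $k\to\infty$, the worst-case gap is asymptotic to $(1-1/k)^{n-1}$ if and only if $n=o(k^2)$.
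\end{abstract}

\noindent\textbf{Subject Classification:} Decision analysis: value of information. Dynamic programming: partially observed finite Markov chains. Search and surveillance: moving targets.

\section{Introduction}

How long should one watch a changing system before acting on it? When the system is in a steady state, starting earlier does no harm, because old observations can be ignored. The practical question is how much is lost by starting late.

Shaiderman and Solan \cite{SS} studied this question for a Markov chain that is observed through yes/no queries, as when a patrol inspects one sector a day. They bounded the loss by the probability that a patrol which picks its sectors uniformly at random never finds the target, and they left open whether the bound is sharp. There are two reasons to suspect that it is wasteful. A patrol that knows how the target moves can usually do better than search at random, and unsuccessful inspections also carry information. We show that these two effects together always give a strictly better exponential rate, and we find the order of magnitude of the improvement in the worst case.

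\paragraph{The model.}
The model is that of \cite{SS}. Let $\{X_j\}_{j\geq1}$ be a Markov chain on $K=\{1,\dots,k\}$, $k\geq2$, with transition matrix $M$ and prior $q$. At stage $j$ the decision maker picks an action $\xi_j\in K$, as a function of her earlier actions and signals. She then receives a \emph{positive} signal if $X_j=\xi_j$ and a \emph{negative} one otherwise. In the problem with horizon $n$ only the last action is rewarded, according to a utility $u:K\times K\to[0,1]$. The \emph{value} is
\[
v_n(q):=\max_{\xi}E_{q,\xi}\,[u(X_n,\xi_n)],
\]
where the maximum is over all strategies. Randomization does not increase the value. The \emph{matching utility} is $u_*(x,a):=\one\{x=a\}$.

\paragraph{The object we are interested in.}
Let $\pi$ be an invariant distribution of $M$. Theorem 1 of \cite{SS} states that $v_n(\pi)$ is non-decreasing in $n$ and that its limit $v_\infty(\pi)$ satisfies
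\begin{equation}\label{eq:SS}
v_\infty(\pi)-v_n(\pi)\leq\left(1-\frac1k\right)^{n-1},\quad\forall n\geq1.
\end{equation}
The best bound that depends only on $k$ and $n$ is the \emph{worst-case gap}
\[
G(k,n):=\sup_{M,\pi,u}\,\bigl(v_\infty(\pi)-v_n(\pi)\bigr),
\]
where the supremum is over all $k\times k$ stochastic matrices, their invariant distributions, and utilities in $[0,1]$. We study $G(k,n)$ and its exponential rate
\[
\beta_k:=\limsup_{n\to\infty}G(k,n)^{1/n}.
\]

\paragraph{Main Results.}
Theorem \ref{thm:upper} replaces the base $1-1/k$ in \eqref{eq:SS} by a number that is at most $1-1/k-c/k^2$, for a small absolute constant $c>0$. It holds for every $k\geq2$ and $n\geq1$, under the same assumptions as \eqref{eq:SS} and with no extra multiplicative factor. Theorem \ref{thm:lower} gives a lower bound for $k\geq6$, by means of ergodic chains that do not depend on the horizon. Together they yield
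\[
\beta_k=1-\frac1k-\Theta\left(\frac1{k^2}\right).
\]
We do not determine the coefficient of $k^{-2}$. The two theorems also locate the horizon at which \eqref{eq:SS} ceases to be sharp. As $k\to\infty$, the ratio of $G(k,n)$ to $(1-1/k)^{n-1}$ tends to $1$ exactly when $n/k^2\to0$, and tends to $0$ exactly when $n/k^2\to\infty$ (Corollary \ref{cor:sharp}).

\paragraph{Managerial Insights.}
By \eqref{eq:SS}, a window of $\lceil k\log(1/\varepsilon)\rceil$ observations brings the value of a stationary problem within $\varepsilon$ of its limit. For $k\geq6$, Theorem \ref{thm:lower} shows that $(k-5)\log(1/(8\varepsilon))$ observations may be necessary. A substantially shorter window must therefore be justified by the dynamics of the particular system. Proposition \ref{prop:search} shows that any efficient plan for detecting the target supplies such a justification.

\paragraph{Related Literature.}
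The closest work is \cite{SS}, and we know of no earlier improvement of \eqref{eq:SS}. We take from that paper the comparison with a decision maker who is told the state just before play begins, as well as the monotonicity of her value. The representation of the value by finitely many payoff vectors is due to Smallwood and Sondik \cite{Smallwood}. Our upper bound also uses two classical devices: Doeblin's minorization argument (see the proof of Theorem 4.9 in Levin and Peres \cite{LP}) and stratified sampling.

Maximizing the probability of detecting a moving target is a classical problem; see Pollock \cite{Pollock} and Brown \cite{Brown}. Kadane \cite{Kadane} and Stone and Kadane \cite{StoneKadane} study whereabouts search, in which an unsuccessful search ends with a guess. Kadane showed that, for a motionless target, an optimal plan never inspects the box that will be guessed. The chains in our lower bound are built so that this kind of learning by elimination is of little use. Sousi and Winkler \cite{SW} relate mixing times to hitting times of large moving sets. Lemma \ref{lem:hitting} below is similar in spirit, but it deals with single states and does not rely on their result.

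\paragraph{Organization of the Paper.}
Section \ref{sec:results} states the results. Section \ref{sec:regret} rewrites the problem as a search problem for the time-reversed chain, and Section \ref{sec:proofs} contains the proofs. Section \ref{sec:discussion} lists open problems. Two computations are left to the Appendix.

\paragraph{Notations.}
Measures on $K$ are row vectors, functions on $K$ are column vectors, and inequalities between vectors are coordinatewise. For a measure $\nu$ we write $\nu(A):=\sum_{x\in A}\nu(x)$ and $|\nu|:=\nu(K)$. The cardinality of $A$ is $\#A$, and $\one_A$ is the measure with unit mass at each point of $A$. The set of probability distributions on $K$ is $\Delta(K)$, and $m_x$ is row $x$ of $M$. The matrix $D_i$ is the identity matrix $I$ with its $i$th diagonal entry replaced by zero. Throughout, $\theta:=1-1/k$.

\section{Main Results}\label{sec:results}

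\subsection{Stationary Markov Chains}

Extend the stationary chain by an initial state $X_0$ with law $\pi$. Following \cite{SS}, let
\[
\Phi_n(\pi):=\sum_{x\in K}\pi(x)\,v_n(m_x)
\]
be the value for a decision maker who is told $X_0$. We call her the \emph{informed} decision maker. Set
\[
\eta_k:=\max\left\{\frac1{4k},\,10^{-10}\right\},\qquad
\rho_k:=\left(1-\frac1k\right)\left(1-\frac{\eta_k}{k^2}\right).
\]

\begin{theorem}\label{thm:upper}
For every $k\geq2$, every $k\times k$ stochastic matrix $M$ with invariant distribution $\pi$, every utility with values in $[0,1]$, and every $n\geq1$,
\[
0\leq v_\infty(\pi)-v_n(\pi)\leq\Phi_n(\pi)-v_n(\pi)\leq\rho_k^{\,n-1}.
\]
\end{theorem}

The constant $10^{-10}$ is chosen to keep the estimates simple.

The proof of \eqref{eq:SS} in \cite{SS} uses uniformly random actions, because the state that they first discover has law $\pi$. Our starting point is that any other way of searching can be used as well.

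\begin{proposition}\label{prop:search}
Under the assumptions of Theorem \ref{thm:upper}, for all $i_1,\dots,i_{n-1}\in K$,
\[
v_\infty(\pi)-v_n(\pi)\leq P_\pi(X_1\neq i_1,\dots,X_{n-1}\neq i_{n-1}).
\]
\end{proposition}

This alone cannot give Theorem \ref{thm:upper}: for a uniform i.i.d.\ sequence the right-hand side is always $\theta^{n-1}$. In that example, however, knowing $X_0$ is worthless. The proof of Theorem \ref{thm:upper} shows that a weaker form of this phenomenon is general. If a chain is almost as hard to detect as a uniform i.i.d.\ sequence, then the informed decision maker steadily loses her advantage, however she plays.

\subsubsection{The Sharpness of the Bounds}

\begin{theorem}\label{thm:lower}
Let $d\geq2$ and $k\geq3d$ be integers. There are an irreducible and aperiodic $k\times k$ stochastic matrix, with invariant distribution $\pi$, and a utility with values in $\{0,1\}$, such that
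\begin{equation}\label{eq:lower}
v_\infty(\pi)-v_n(\pi)\geq(32d)^{-1/d}\left(1-\frac1{k-3d+2}\right)^{n-1},\quad\forall n\geq1.
\end{equation}
For the same matrix and the matching utility, \eqref{eq:lower} holds with its right-hand side divided by $k$.
\end{theorem}

The theorem rests on the following chain.

\begin{example}\label{ex:gates}
Let $s:=\lfloor k/d\rfloor-1\geq2$ and $\lambda:=(1-1/s)^{1/d}$. Partition $K$ into classes $C_j$, indexed by the integers modulo $d$, each with at least $s+1$ states. One state $e_j$ of $C_j$ is its \emph{gate}, and the others are its \emph{interior}. From any state of $C_j$, the chain moves to a uniformly chosen interior state of $C_j$ with probability $\lambda$, and to the gate $e_{j+1}$ with probability $1-\lambda$. Two features of this chain matter.
\begin{itemize}
\item[(a)] \emph{Knowledge of the class can be kept forever.} If the chain is known to be in $C_j$, then querying $e_{j+1}$ at the next stage reveals its new class.
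\item[(b)] \emph{The class is hard to learn by elimination.} Interior states can be queried only while all gates are unwatched. At those stages probability flows back into the classes that have been searched.
\end{itemize}
\end{example}

Combining the two theorems answers the question of Shaiderman and Solan on the sharpness of \eqref{eq:SS}.

\begin{corollary}\label{cor:sharp}
For all $k\geq6$ and $n\geq1$,
\begin{equation}\label{eq:twosided}
\frac18\exp\left(-\frac{24(n-1)}{k^2}\right)\leq\frac{G(k,n)}{(1-1/k)^{n-1}}\leq\exp\left(-\frac{10^{-10}(n-1)}{k^2}\right),
\end{equation}
and $1-\frac1{k-4}\leq\beta_k\leq\rho_k$. If $k\to\infty$ and $n=n(k)$, then the ratio in \eqref{eq:twosided} tends to $1$ if and only if $n/k^2\to0$, and it tends to $0$ if and only if $n/k^2\to\infty$.
\end{corollary}

\subsection{General Prior}

Since Theorem \ref{thm:upper} also controls $\Phi_n(\pi)$, it gives a bound for other priors.

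\begin{corollary}\label{cor:prior}
Under the assumptions of Theorem \ref{thm:upper}, for every $q\in\Delta(K)$ and all integers $0\leq t\leq n-2$,
\[
|v_n(q)-v_\infty(\pi)|\leq\tfrac12\|qM^t-\pi\|_1+\rho_k^{\,n-t-2}.
\]
\end{corollary}

For an ergodic chain, the choice $t=\lfloor n/2\rfloor-1$ recovers the uniform geometric convergence that follows from Theorem 3 of \cite{SS}. The bound here does not involve the smallest entries of $\pi$ or of $M^{k^2}$.

\section{A Regret Vector Approach}\label{sec:regret}

From now on we write $\Phi_n$, $\eta$ and $\rho$ for $\Phi_n(\pi)$, $\eta_k$ and $\rho_k$, and we set
\[
\ell_n:=\Phi_n-v_n(\pi).
\]

\subsection{Formal Definition and Motivation}

Let $g_n$ be the function $g_n(x):=v_n(m_x)$, so that $\Phi_n=\pi g_n$. Define finite sets of \emph{payoff vectors} by
\[
\cA_1:=\{u(\cdot,a):a\in K\},\qquad
\cA_{n+1}:=\{g_n-D_i(g_n-M\alpha):i\in K,\ \alpha\in\cA_n\}.
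\]
The next lemma is the representation of Smallwood and Sondik \cite{Smallwood}, specialized to our model. A proof is included in the Appendix.

\begin{lemma}\label{lem:alpha}
For every $n\geq1$ we have $\cA_n\subset[0,1]^K$, and $v_n(q)=\max_{\alpha\in\cA_n}q\alpha$ for all $q\in\Delta(K)$. In particular, $g_n(x)=\max_{\alpha\in\cA_n}(M\alpha)(x)$.
\end{lemma}

Thus $(g_n-M\alpha)(x)$ is what the informed decision maker loses by using the strategy behind $\alpha$ when $X_0=x$. It is convenient to weight this loss by $\pi$. For a function $f$, let $[f]$ be the row vector with entries $\pi(x)f(x)$. Define the set of \emph{regret vectors} $\cR_n$ and the vector $\gamma_n$ by
\[
\cR_n:=\{[g_n-M\alpha]:\alpha\in\cA_n\},\qquad\gamma_n:=[Mg_n-g_{n+1}].
\]

Let $N$ be the time reversal of $M$. That is, $N(y,x):=\pi(x)M(x,y)/\pi(y)$ if $\pi(y)>0$, and row $y$ of $N$ is an arbitrary distribution if $\pi(y)=0$. By invariance, $\pi(y)N(y,x)=\pi(x)M(x,y)$ for all $x,y$. Hence
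\begin{equation}\label{eq:bracket}
[Mf]=[f]N,\qquad[D_if]=[f]D_i.
\end{equation}

\begin{lemma}\label{lem:recursion}
Let $n\geq1$. Every $\nu\in\cR_n$ satisfies $0\leq\nu\leq\pi$, and $\ell_n=\min_{\nu\in\cR_n}|\nu|$. Moreover, $g_{n+1}\leq Mg_n$, and
\begin{align}
\cR_{n+1}&=\{\nu D_iN-\gamma_n:\nu\in\cR_n,\ i\in K\},\label{eq:recursion}\\
\gamma_n(y)&=\min_{\nu\in\cR_n,\,i\in K}(\nu D_iN)(y)\geq0,\quad\forall y\in K.\label{eq:gamma}
\end{align}
\end{lemma}

\begin{proof}
Lemma \ref{lem:alpha} gives $0\leq g_n-M\alpha\leq1$, and the total mass of $[g_n-M\alpha]$ is $\Phi_n-\pi\alpha$. This proves the first two assertions. For $\alpha'=g_n-D_i(g_n-M\alpha)$ we have
\[
g_{n+1}-M\alpha'=MD_i(g_n-M\alpha)-(Mg_n-g_{n+1}).
\]
Together with \eqref{eq:bracket}, this gives \eqref{eq:recursion}. By Lemma \ref{lem:alpha}, each coordinate of the left-hand side has minimum zero over $(i,\alpha)$. So $Mg_n-g_{n+1}$ is the coordinatewise minimum of the non-negative vectors $MD_i(g_n-M\alpha)$. The remaining assertions follow.
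\end{proof}

In \eqref{eq:recursion}, regret behaves like the probability mass of an undetected target. The mass at the queried state is removed, and the rest moves according to $N$. In addition, the part $\gamma_n$ that is common to all strategies disappears.

\subsection{Search Plans and Evasive Distributions}

Let $\{Y_t\}_{t\geq0}$ be a Markov chain with transition matrix $N$. For events concerning this chain, $P_p$ and $P_x$ refer to $Y_0\sim p$ and $Y_0=x$, respectively. A \emph{search plan} of length $w$ is a sequence $(i_0,\dots,i_{w-1})\in K^w$. It \emph{misses} if $Y_t\neq i_t$ for all $0\leq t<w$. For a measure $\nu\geq0$ set
\[
Q_w(\nu):=\min_{i_0,\dots,i_{w-1}}|\nu D_{i_0}N\cdots D_{i_{w-1}}N|.
\]
The function $Q_w$ is monotone and positively homogeneous. For $p\in\Delta(K)$, $Q_w(p)$ is the least probability of a miss under $P_p$.

\begin{definition}
A distribution $p\in\Delta(K)$ is \emph{evasive} if $Q_w(p)>\rho^w$ for every $w=1,\dots,k$.
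\end{definition}

Since $\eta\leq1/8$, Bernoulli's inequality gives
\begin{equation}\label{eq:rho}
\theta^{w+1}\leq\theta^w\left(1-\frac{w\eta}{k^2}\right)\leq\rho^w,\quad\forall\,0\leq w\leq k.
\end{equation}
Consequently, if $p$ is evasive, then every random plan of length $w\leq k$ that is independent of the chain satisfies
\begin{equation}\label{eq:evasive}
P_p(\text{the plan misses})\geq\theta^w\left(1-\frac{w\eta}{k^2}\right).
\end{equation}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary Properties}

Part (a) of the next lemma is from \cite{SS}.

\begin{lemma}\label{lem:basic}
For every $n\geq1$:
\begin{itemize}
\item[(a)] $v_n(\pi)\leq v_{n+1}(\pi)\leq v_\infty(\pi)\leq\Phi_{n+1}\leq\Phi_n$.
\item[(b)] $\ell_{n+1}=\min_{\nu\in\cR_n,\,i\in K}|\nu D_i|-|\gamma_n|\leq\theta\ell_n-|\gamma_n|$.
\item[(c)] $\ell_n\leq\theta^n$.
\item[(d)] $\ell_{n+w}\leq Q_w(\nu)$ for all $\nu\in\cR_n$ and $w\geq0$.
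\end{itemize}
\end{lemma}

\begin{proof}
The decision maker may ignore her first signal, so
\begin{equation}\label{eq:ignore}
v_{n+1}(q)\geq v_n(qM),\quad\forall q\in\Delta(K).
\end{equation}
Lemma \ref{lem:recursion} gives $\ell_n\geq0$ and $\Phi_n-\Phi_{n+1}=|\gamma_n|\geq0$, and (a) follows. Part (b) follows from \eqref{eq:recursion}, because the average of $|\nu D_i|$ over $i$ is $\theta|\nu|$. By (b), it suffices to prove (c) for $n=1$. We have
\[
v_1(\pi)\geq\frac1k\sum_{x}\pi(x)\sum_{a}\sum_y M(x,y)u(y,a)\geq\frac1k\sum_x\pi(x)g_1(x)=\frac{\Phi_1}k,
\]
so $\ell_1\leq\theta\Phi_1\leq\theta$. Part (d) follows by applying \eqref{eq:recursion} $w$ times and using $\gamma_t\geq0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:search}}

Every $\nu\in\cR_1$ satisfies $\nu\leq\pi$. By Lemma \ref{lem:basic}(a) and (d),
\[
v_\infty(\pi)-v_n(\pi)\leq\ell_n\leq Q_{n-1}(\pi).
\]
When both chains start from $\pi$, the vector $(Y_0,\dots,Y_{n-2})$ has the law of $(X_{n-1},\dots,X_1)$. It remains to use the plan $(i_{n-1},\dots,i_1)$.\qed

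\subsection{Proof of Theorem \ref{thm:upper}}

By Lemma \ref{lem:basic}(a), we have to show that
\begin{equation}\label{eq:goal}
\ell_n\leq\rho^{n-1},\quad\forall n\geq1.
\end{equation}
If no distribution is evasive, then searching alone removes regret fast enough. If some distribution is evasive, we find a large set of states on which $N$ is bounded below, and show that this set is reached quickly from everywhere. The terms $\gamma_n$ then supply the missing decay.

\subsubsection{Chains without an Evasive Distribution}

Suppose that no distribution is evasive. Given $n$, write a regret vector of least mass as $\ell_np$ with $p\in\Delta(K)$. By Lemma \ref{lem:basic}(d), there is $w\in\{1,\dots,k\}$ with $\ell_{n+w}\leq\rho^w\ell_n$. Starting from $\ell_1\leq\theta$, we obtain integers $1=n_0<n_1<\cdots$ with $n_{j+1}-n_j\leq k$ and $\ell_{n_j}\leq\theta\rho^{n_j-1}$. Every $n$ can be written as $n_j+w$ with $0\leq w<k$. Lemma \ref{lem:basic}(b) and \eqref{eq:rho} then give
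\[
\ell_n\leq\theta^{w+1}\rho^{n_j-1}\leq\rho^{n-1}.
\]

\subsubsection{The Structure of Chains with an Evasive Distribution}

For the rest of the proof fix an evasive distribution $p$. Let $p_t:=pN^t$ and $\epsilon_t(i):=\max\{1/k-p_t(i),0\}$.

For $0\leq t<k$, consider the plan that makes $t$ independent uniform queries and then queries $i$. It misses with probability $\theta^t(1-p_t(i))$. By \eqref{eq:evasive},
\begin{equation}\label{eq:marginals}
p_t(i)\leq\frac1k+\frac{(t+1)\eta}{k^2},\qquad
\sum_{i\in K}\epsilon_t(i)\leq\frac{(k-1)(t+1)\eta}{k^2}.
\end{equation}
The second inequality follows from the first, since the total deficit below $1/k$ equals the total excess above $1/k$, and at most $k-1$ states have an excess. In particular,
\begin{equation}\label{eq:flat}
p(i)\geq\frac7{8k},\qquad p_t(i)\leq\frac9{8k},\quad\forall i\in K,\ 0\leq t<k.
\end{equation}
As $p_t(y)=\sum_xp(x)N^t(x,y)$, this bounds the column sums of $N^t$:
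\begin{equation}\label{eq:columns}
\sum_{x\in K}N^t(x,y)\leq2,\quad\forall y\in K,\ 0\leq t<k.
\end{equation}

The plan $(i,j)$ misses with probability $1-p(i)-p_1(j)+p(i)N(i,j)$. By \eqref{eq:evasive} this is at least $\theta^2-2\eta/k^2$. Therefore
\begin{equation}\label{eq:pair}
p(i)N(i,j)\geq\frac{1-2\eta}{k^2}-\epsilon_0(i)-\epsilon_1(j),\quad\forall i,j\in K.
\end{equation}

This settles the case $\eta=1/(4k)$. Indeed, by \eqref{eq:marginals} the right-hand side of \eqref{eq:pair} is then at least $(1-3k\eta)/k^2=1/(4k^2)$, so every entry of $N$ is at least $1/(8k)$. By \eqref{eq:gamma}, $|\gamma_n|\geq\frac18\min_{\nu,i}|\nu D_i|$. Lemma \ref{lem:basic}(b) gives $\ell_{n+1}\leq\frac78\theta\ell_n\leq\rho\ell_n$, and \eqref{eq:goal} follows.

We may therefore assume from now on that
\[
\eta=10^{-10}\quad\text{and}\quad k>10^9.
\]
Define the sets of \emph{regular} and \emph{exceptional} states by
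\[
R:=\left\{i\in K:\epsilon_0(i)+\epsilon_1(i)\leq\frac1{5k^2}\right\},\qquad F:=K\setminus R.
\]
By \eqref{eq:marginals}, the sum of $\epsilon_0+\epsilon_1$ over $K$ is at most $3\eta/k$. For $i,j\in R$, the right-hand side of \eqref{eq:pair} is at least $(3/5-2\eta)/k^2$. Using \eqref{eq:flat}, we obtain
\begin{equation}\label{eq:bulk}
\#F\leq15\eta k,\qquad N(i,j)\geq\frac1{2k},\quad\forall i,j\in R.
\end{equation}

\subsubsection{The Exceptional States Are Left Quickly}

If the visits of the chain to a set $B$ come in clusters, then querying $B$ twice within a short time is wasteful. A searcher can then beat uniform search by spreading out her queries to $B$. Since $p$ is evasive, such clustering must be limited. The next lemma, proved in the Appendix, makes this precise.

\begin{lemma}\label{lem:window}
Let $B\subset F$ be non-empty, let $w\geq1$ be an integer with $w\cdot\#B\leq k$, and let $S:=\#\{0\leq t<w:Y_t\in B\}$. Then $E_p[S^2]\leq813\,\eta w$.
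\end{lemma}

Let $\sigma:=\inf\{t\geq0:Y_t\in R\}$ and $\tau(x):=E_x[\min\{\sigma,k\}]$.

\begin{lemma}\label{lem:hitting}
For every $x\in K$ we have $\tau(x)\leq k/100$.
\end{lemma}

\begin{proof}
Let $T:=\max_x\tau(x)\leq k$, and suppose that $T>k/100$. We apply Lemma \ref{lem:window} to a suitable level set of $\tau$.

For $z>0$ let $H(z):=\#\{x:\tau(x)\geq z\}$. The function $z^2H(z)$ attains its maximum at one of the positive values of $\tau$, say $\zeta\in(0,T]$. Set
\[
A:=\{x:\tau(x)\geq\zeta\},\qquad a:=\#A,\qquad B:=\{x:\tau(x)\geq\zeta/4\}.
\]
Since $\tau$ vanishes on $R$, we have $A\subset B\subset F$. By the choice of $\zeta$,
\begin{equation}\label{eq:levels}
H(z)\leq a\zeta^2/z^2,\quad\forall z>0.
\end{equation}
Taking $z=\zeta/4$ gives $\#B\leq16a$. Taking $z=T$ gives $a\zeta^2\geq T^2$, and hence $a\zeta\geq T$.

Let $w:=\lfloor T/(16a)\rfloor$. As $a\leq15\eta k$ and $T>k/100$, we have $w\geq1$. Thus
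\begin{equation}\label{eq:w}
\frac T{32a}\leq w\leq\frac\zeta{16},\qquad w\cdot\#B\leq T\leq k.
\end{equation}

Let $P'$ be the law of the chain when $Y_0$ is uniform on $A$, and let $E'$ be the corresponding expectation. Fix $0\leq t<w$. The Markov property gives $N\tau\geq\tau-1$, so $E'[\tau(Y_t)]\geq\zeta-t\geq3\zeta/4$. On the other hand, \eqref{eq:columns} and \eqref{eq:levels} give
\[
P'(\tau(Y_t)\geq z)\leq\frac{2H(z)}a\leq\frac{2\zeta^2}{z^2}.
\]
Splitting the integral at $\zeta/4$ and at $8\zeta$, we get
\[
\frac{3\zeta}4\leq\int_0^\infty P'(\tau(Y_t)\geq z)\,dz\leq\frac\zeta4+8\zeta\,P'(Y_t\in B)+\frac\zeta4.
\]
Hence $P'(Y_t\in B)\geq1/32$ for all $0\leq t<w$, and the count $S$ of Lemma \ref{lem:window} satisfies $E'[S]\geq w/32$. By \eqref{eq:flat}, Jensen's inequality and \eqref{eq:w},
\[
E_p[S^2]\geq\frac a{2k}\,E'[S^2]\geq\frac{aw^2}{2^{11}k}\geq\frac{wT}{2^{16}k}.
\]
Lemma \ref{lem:window} now gives $T/k\leq2^{16}\cdot813\cdot10^{-10}<1/100$, a contradiction.
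\end{proof}

Set $r:=\lfloor k/5\rfloor\geq k/6$ and $h_j:=\max_xP_x(\sigma\geq j)$. By Lemma \ref{lem:hitting} and Markov's inequality, $h_r\leq6/100\leq1/16$. Also, $\rho^r\geq(1-2/k)^r\geq1/2$. Using the Markov property for the first bound, we obtain
\begin{equation}\label{eq:tails}
h_j\leq16^{-\lfloor j/r\rfloor},\qquad\rho^{-j}\leq2^{\lceil j/r\rceil},\quad\forall j\geq0.
\end{equation}

\subsubsection{Completion of the Proof}

Suppose that \eqref{eq:goal} fails, and let $n$ be the least integer with $\ell_{n+1}>\rho^n$. By Lemma \ref{lem:basic}(c) and \eqref{eq:rho}, $n>k$. For $1\leq t\leq n$ set
\[
\Gamma_t:=|\gamma_t|+\dots+|\gamma_n|.
\]
The first claim says that little regret has been removed through the terms $\gamma_t$.

\begin{claim}\label{cl:gamma}
For $1\leq j\leq n$ we have $\Gamma_{n+1-j}\leq j\eta\rho^{n-j}/k^2$.
\end{claim}

\begin{proof}
Applying Lemma \ref{lem:basic}(b) $j$ times and using the minimality of $n$,
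\[
\rho^n<\ell_{n+1}\leq\theta^j(\ell_{n+1-j}-\Gamma_{n+1-j})\leq\theta^j(\rho^{n-j}-\Gamma_{n+1-j}).
\]
Thus $\Gamma_{n+1-j}\leq\rho^{n-j}\bigl(1-(1-\eta/k^2)^j\bigr)\leq j\eta\rho^{n-j}/k^2$.
\end{proof}

Choose $\nu_n\in\cR_n$ and $i_n\in K$ so as to minimize $(\nu_nD_{i_n})(R)$. By \eqref{eq:recursion}, there are $\nu_t\in\cR_t$ and $i_t\in K$, for $1\leq t<n$, such that $\nu_{t+1}=\nu_tD_{i_t}N-\gamma_t$. Write $\mu_t:=\nu_tD_{i_t}\geq0$. Then
\begin{equation}\label{eq:mu}
\mu_{t+1}=(\mu_tN-\gamma_t)D_{i_{t+1}},\quad\forall\,1\leq t<n.
\end{equation}
The second claim bounds the mass of these measures on the regular states.

\begin{claim}\label{cl:bulk}
For $1\leq t\leq n$ we have $\mu_t(R)\leq4^{1+\lceil(n-t)/r\rceil}\,\Gamma_t$.
\end{claim}

\begin{proof}
We use backward induction on $t$. By \eqref{eq:gamma}, \eqref{eq:bulk} and the choice of $\mu_n$, we have $\gamma_n(y)\geq\mu_n(R)/(2k)$ for every $y\in R$. Since $\#R\geq k/2$, this gives $\mu_n(R)\leq4\Gamma_n$.

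Let $t<n$ and $w:=\min\{r,n-t\}$. By \eqref{eq:mu}, the measure $\mu_{t+w}$ is obtained from
\[
\mu_tND_{i_{t+1}}\cdots ND_{i_{t+w}}
\]
by subtracting a non-negative measure of total mass at most $\Gamma_t-\Gamma_{t+w}$. By \eqref{eq:bulk}, $\mu_tN\geq\frac{\mu_t(R)}{2k}\one_R$. The mass that $\one_RD_{i_{t+1}}N\cdots ND_{i_{t+w}}$ gives to $R$ is
\[
\sum_{x\in R}P_x\bigl(Y_j\neq i_{t+1+j}\text{ for }0\leq j<w,\ Y_{w-1}\in R\bigr).
\]
By the union bound and \eqref{eq:columns}, this is at least $\#R-2w-2\,\#F\geq k/2$. Hence
\[
\mu_t(R)\leq4\mu_{t+w}(R)+4(\Gamma_t-\Gamma_{t+w}).
\]
As $\lceil(n-t-w)/r\rceil=\lceil(n-t)/r\rceil-1$, the induction hypothesis for $t+w$ completes the proof.
\end{proof}

We now decompose $\mu_n$ according to the last visit to $R$. Let $J$ be the diagonal matrix with entry $1$ on $F$ and $0$ on $R$. By \eqref{eq:mu}, $\mu_{t+1}\leq\mu_{t+1}(I-J)+\mu_tNJ$. Iterating,
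\[
\mu_n\leq\mu_1J(NJ)^{n-1}+\sum_{t=1}^n\mu_t(I-J)(NJ)^{n-t}.
\]
Since $|\mu_1|\leq1$ and $\ell_{n+1}\leq|\mu_n|$, taking total masses gives
\begin{equation}\label{eq:final}
1<\rho^{-n}\ell_{n+1}\leq\rho^{-n}h_n+\sum_{j=1}^n\rho^{-n}\mu_{n+1-j}(R)\,h_{j-1}.
\end{equation}
By \eqref{eq:tails} and $n\geq r$, the first term on the right is at most $2\cdot8^{-\lfloor n/r\rfloor}\leq1/4$. For an integer $b\geq0$ and $br<j\leq(b+1)r$, the two claims and \eqref{eq:tails} bound the $j$th summand by
\[
4^{b+2}\cdot\frac{j\eta}{k^2}\cdot\rho^{-j}\cdot16^{-b}\leq\frac{32\,\eta r}{k^2}\,(b+1)2^{-b}.
\]
There are at most $r$ values of $j$ for each $b$, and $\sum_{b\geq0}(b+1)2^{-b}=4$. The sum in \eqref{eq:final} is therefore at most $128\,\eta r^2/k^2\leq6\eta$. We have reached $1<1/4+6\eta$, which is false. This proves \eqref{eq:goal} and the theorem.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

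Consider the chain of Example \ref{ex:gates}. It is irreducible, and it is aperiodic because interior states have loops. Let $X_0\sim\pi$, and let $Z_t$ be the index of the class of $X_t$. The process $Z_t$ is a Markov chain that stays put with probability $\lambda$ and otherwise advances by one, so $Z_0$ is uniform.

Bernoulli's inequality gives $(1-\frac1{ds})^d\geq\lambda^d$ and $(1+\frac1{d(s-1)})^d\geq\lambda^{-d}$. Since $d(s-1)\geq k-3d+1$, it follows that
\begin{equation}\label{eq:lambda}
s(1-\lambda)\geq\frac1d,\qquad\lambda\geq1-\frac1{k-3d+2}.
\end{equation}

The following lemma is the precise form of feature (b) of Example \ref{ex:gates}.

\begin{lemma}\label{lem:survival}
For every $L\geq0$, all $i_1,\dots,i_L\in K$, and every class index $b$,
\[
P_\pi(X_1\neq i_1,\dots,X_L\neq i_L,\ Z_L\neq b)\geq(32d)^{-1/d}\lambda^L.
\]
\end{lemma}

\begin{proof}
Let $W_t:=\{X_1\neq i_1,\dots,X_t\neq i_t\}$ and $f_t(j):=P_\pi(W_t,\ Z_t=j)$, so that $f_0(j)=1/d$. We first show that
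\begin{equation}\label{eq:product}
\prod_jf_t(j)\geq\left(\frac{\lambda^t}d\right)^d,\quad\forall\,0\leq t\leq L.
\end{equation}
If $i_t$ is a gate, then $f_t(j)\geq\lambda f_{t-1}(j)$ for every $j$. If $i_t$ is an interior state, let $c_j:=1-1/s$ for the class that contains it and $c_j:=1$ for the others. By the weighted AM--GM inequality,
\[
f_t(j)\geq c_j\bigl(\lambda f_{t-1}(j)+(1-\lambda)f_{t-1}(j-1)\bigr)\geq c_j\,f_{t-1}(j)^\lambda f_{t-1}(j-1)^{1-\lambda}.
\]
As $1-1/s=\lambda^d$, in both cases $\prod_jf_t(j)\geq\lambda^d\prod_jf_{t-1}(j)$. This proves \eqref{eq:product}.

It remains to rule out that the surviving mass is concentrated on $C_b$. Call a stage $t\in\{1,\dots,L\}$ \emph{open} if $i_t\neq e_{b+1}$. If there are at least $s$ open stages, choose $t_0\geq0$ so that exactly $s$ of the stages $t_0+1,\dots,L$ are open. Otherwise set $t_0:=0$. Let $n_j$ be the number of stages after $t_0$ at which an interior state of $C_j$ is queried. All such stages are open, so $\sum_jn_j\leq s$. Define
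\[
z_j:=P_\pi(W_L,\ Z_{t_0}=j,\ Z_L\neq b).
\]
The probability in the lemma is $\sum_jz_j$. By considering the paths that do not change class after $t_0$, we get
\begin{equation}\label{eq:stay}
z_j\geq f_{t_0}(j)\,\lambda^{L-t_0}(1-1/s)^{n_j},\quad\forall j\neq b.
\end{equation}
Note that $(1-1/s)^s\geq1/4$, because $s\geq2$.

Suppose first that there are fewer than $s$ open stages. Then $f_{t_0}(j)=1/d$, and \eqref{eq:stay} and the AM--GM inequality give
\[
\sum_{j\neq b}z_j\geq\frac{d-1}d\,4^{-1/(d-1)}\lambda^L.
\]
The $d$th power of the coefficient of $\lambda^L$ is at least $\frac14\cdot\frac1{16}\geq\frac1{32d}$, as required.

Suppose next that there are at least $s$ open stages. Consider the paths with $Z_{t_0}=b$ that change class exactly once after $t_0$, and do so at an open stage. Such a path is not detected at the gate. At all other stages after $t_0$, given the sequence of classes, it occupies independent uniform interior states. Using \eqref{eq:lambda}, we get
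\[
z_b\geq f_{t_0}(b)\cdot s(1-\lambda)\lambda^{L-t_0-1}(1-1/s)^s\geq\frac{f_{t_0}(b)\,\lambda^{L-t_0}}{4d}.
\]
Together with \eqref{eq:stay} and \eqref{eq:product}, this gives $\prod_jz_j\geq\frac1{16d}(\lambda^L/d)^d$. By the AM--GM inequality, $\sum_jz_j\geq(16d)^{-1/d}\lambda^L$.
\end{proof}

We can now deduce the theorem. For a utility $u$, let $U(x,a):=\sum_yM(x,y)u(y,a)$, so that $g_1(x)=\max_aU(x,a)$. For every strategy in the $n$-stage problem,
\begin{equation}\label{eq:loss}
\Phi_1-E_{\pi,\xi}[u(X_n,\xi_n)]=E_{\pi,\xi}\bigl[g_1(X_{n-1})-U(X_{n-1},\xi_n)\bigr],
\end{equation}
and the integrand on the right lies in $[0,1]$.

Suppose that the decision maker queries uniformly at random until the first positive signal, and then tracks the class as in feature (a) of Example \ref{ex:gates}. With probability at least $1-\theta^{n-1}$ she knows $Z_{n-1}$. Since $Z_{n-1}$ determines $U(X_{n-1},\cdot)$, she can then make the integrand vanish. Hence $v_n(\pi)\geq\Phi_1-\theta^{n-1}$, and Lemma \ref{lem:basic}(a) gives $v_\infty(\pi)=\Phi_1$.

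The supports of the $d$ distinct rows of $M$ partition $K$. For the utility
\[
u(y,a):=\one\{M(a,y)>0\},
\]
it follows that $U(x,a)$ equals $1$ if $x$ and $a$ lie in the same class and $0$ otherwise. In particular, $g_1\equiv1$. For the matching utility, $U(x,a)=M(x,a)$ and $g_1\geq1/k$. In both cases, for every action $a$, the function $U(\cdot,a)$ vanishes outside a single class.

Fix an optimal pure strategy, and let $i_1,\dots,i_n$ be its actions when all signals are negative. Let $C_b$ be the class outside which $U(\cdot,i_n)$ vanishes. On the event of Lemma \ref{lem:survival} with $L=n-1$, the integrand in \eqref{eq:loss} equals $g_1(X_{n-1})$. Therefore
\[
v_\infty(\pi)-v_n(\pi)\geq(32d)^{-1/d}\lambda^{n-1}\min_xg_1(x),
\]
and both assertions follow from \eqref{eq:lambda}.\qed

\subsection{Proof of Corollary \ref{cor:sharp}}

Theorem \ref{thm:upper} gives the upper bound in \eqref{eq:twosided} and $\beta_k\leq\rho_k$. For $d\geq2$ and $k\geq3d$,
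\[
\theta\left(1-\frac1{k-3d+2}\right)^{-1}=1+\frac{3d-2}{k(k-3d+1)}.
\]
Thus Theorem \ref{thm:lower} implies
\begin{equation}\label{eq:ratio}
\frac{G(k,n)}{\theta^{n-1}}\geq(32d)^{-1/d}\exp\left(-\frac{(3d-2)(n-1)}{k(k-3d+1)}\right).
\end{equation}
Take $d=2$. Since $k-5\geq k/6$ for $k\geq6$, we obtain the lower bound in \eqref{eq:twosided}. The same choice in \eqref{eq:lower} gives $\beta_k\geq1-1/(k-4)$.

Relation \eqref{eq:twosided} shows that the ratio tends to $0$ if and only if $n/k^2\to\infty$, and that it can tend to $1$ only if $n/k^2\to0$. Conversely, let $n/k^2\to0$. By \eqref{eq:ratio}, the limit inferior of the ratio is at least $(32d)^{-1/d}$ for every fixed $d$. This number tends to $1$ as $d\to\infty$.\qed

\subsection{Proof of Corollary \ref{cor:prior}}

Set $j:=n-t-1\geq1$ and $\delta:=\frac12\|qM^t-\pi\|_1$. Every $\alpha\in\cA_n$ satisfies $\alpha\leq g_{n-1}$, and $g_{n-1}\leq M^tg_j$ by Lemma \ref{lem:recursion}. Hence
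\[
v_n(q)\leq qM^tg_j\leq\Phi_j+\delta.
\]
By \eqref{eq:ignore} and Lemma \ref{lem:alpha},
\[
v_n(q)\geq v_j(qM^{t+1})=\max_{\alpha\in\cA_j}qM^t(M\alpha)\geq v_j(\pi)-\delta.
\]
By Theorem \ref{thm:upper}, the interval $[v_j(\pi),\Phi_j]$ contains $v_\infty(\pi)$ and has length at most $\rho^{j-1}$. The corollary follows.\qed

\section{Discussion and Open Problems}\label{sec:discussion}

Two questions about the worst case remain open.

\begin{itemize}
\item \emph{The second-order coefficient.} By Corollary \ref{cor:sharp}, all limit points of $k^2(1-1/k-\beta_k)$ lie in $[10^{-10},4]$. We have not tried to optimize either endpoint. Most of the loss in the upper bound on $\beta_k$ occurs in Lemmas \ref{lem:window} and \ref{lem:hitting}, which deal with small sets of states that the chain leaves slowly.

\begin{question}
Does $k^2(1-1/k-\beta_k)$ converge as $k\to\infty$, and if so, to what limit?
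\end{question}

\item \emph{The matching utility.} Theorems \ref{thm:upper} and \ref{thm:lower} show that the worst-case exponential rate is still $1-1/k-\Theta(k^{-2})$ when only ergodic chains and the matching utility are allowed. Our lower bound for this utility carries a factor $1/k$, so it does not determine the size of the gap at short horizons.

\begin{question}
For the matching utility, what is the asymptotic worst-case gap when $k\to\infty$ and $n/k$ converges to a positive constant?
\end{question}
\end{itemize}

\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma \ref{lem:alpha}}

The case $n=1$ is the definition of $v_1$. Assume that the lemma holds for $n$. The vector $g_n-D_i(g_n-M\alpha)$ agrees with $g_n$ at $i$ and with $M\alpha$ elsewhere, so it lies in $[0,1]^K$.

Suppose that the first action in the $(n+1)$-stage problem is $i$, and that play is optimal afterwards. The positive signal contributes $q(i)g_n(i)$ to the payoff. The negative signal has probability $1-q(i)$, and when this is positive the next belief is $qD_iM/(1-q(i))$. By the induction hypothesis, the negative signal contributes $\max_{\alpha\in\cA_n}qD_iM\alpha$. This expression is also correct when $q(i)=1$. Adding the two contributions and maximizing over $i$ gives $v_{n+1}(q)=\max_{\alpha'\in\cA_{n+1}}q\alpha'$.\qed

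\subsection{Proof of Lemma \ref{lem:window}}

Let $b:=\#B$. Recall that $k>10^9$ and $1\leq b\leq15\eta k$, and note that $S\leq w\leq k$. We define a random plan of length $w$, independent of the chain. Mark at most one of the times $0,\dots,w-1$, each with probability $b/k$. This is possible because $wb\leq k$. At the marked time query a uniform element of $B$, and at every other time query a uniform element of $K\setminus B$. All these choices are independent.

Condition on the path of the chain. If no time is marked, the plan misses with probability $(1-\frac1{k-b})^{w-S}$. Marking a time at which the path is in $B$ multiplies this by $1-\frac1b$. Marking any other time multiplies it by $1+\frac1{k-b-1}$. Set
\[
y:=\frac b{k(k-b-1)},\qquad V:=(w-S)y\leq\frac1{k-b-1}\leq\frac2k.
\]
Since $(1-\frac1{k-b})(1+y)=\theta$, the conditional probability of a miss is
\[
\left(1-\frac1{k-b}\right)^{w-S}\left(1+V-\frac Sk\right)=\theta^w\Lambda,
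\qquad\text{where}\quad
\Lambda:=\frac{1+V-S/k}{(1+y)^{w-S}\,\theta^S}.
\]
Using $(1+y)^{w-S}\geq1+V$ and $1/(1+V)\geq1-V$, we get
\[
\Lambda\leq\theta^{-S}\left(1-\frac Sk+\frac{2S}{k^2}\right).
\]
By the Bonferroni inequality and $S\leq k$,
\[
\theta^S\geq1-\frac Sk+\binom S2\frac1{k^2}-\binom S3\frac1{k^3}\geq1-\frac Sk+\frac{S(S-1)}{3k^2}.
\]
As $1\leq\theta^{-S}\leq4$, the last two displays give
\[
\Lambda\leq1-\frac{S(S-1)}{3k^2}+\frac{8S}{k^2}\leq1+\frac{27S-S^2}{3k^2}.
\]
On the other hand, \eqref{eq:evasive} gives $E_p[\Lambda]\geq1-w\eta/k^2$. Hence
\[
E_p[S^2]\leq3\eta w+27E_p[S].
\]
By \eqref{eq:flat} and \eqref{eq:bulk}, $E_p[S]\leq2wb/k\leq30\eta w$. Therefore $E_p[S^2]\leq813\,\eta w$.\qed

\end{document}
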